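\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[Spikes, Scales, and Cycles]{Spikes, Scales, and Cycles: Optimal Connected Graphs\\ for Phase Retrieval of Finitely-Supported Complex Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many intensities are needed to identify every complex linear combination $\mu$ of $s$ Dirac measures in $[0,\Lambda]$, up to a unimodular factor. As in the work of Bodmann and Abouserie, the measurement is described by a graph with vertices in $[-\Omega,\Omega]$. A vertex contributes the intensity of one sample of $\hat\mu$, and an edge contributes two interference intensities. Their theorem uses a Ramanujan graph and more than $159s$ intensities. We prove that for $s\ge3$ and all $\Lambda,\Omega>0$, the minimum over all connected graphs and all positions of the vertices is exactly $3\lceil 5s/2\rceil-6$. It is attained by a cycle whose vertices form a geometric progression. For Ramanujan graphs with arbitrarily placed vertices, we also lower the required number of vertices, in degree five from more than $30s$ to $7s-5$.
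\end{abstract}

\maketitle

\section{Introduction}

In crystallography and optics, a detector records the intensity of a wave and loses its phase. Phase retrieval asks which intensities still identify the signal. For vectors in $\mathbb C^m$, a generic choice of $4m-4$ linear functionals is enough \cite{CEHV}. A model for point sources at unknown positions is a measure
$$
\mu=\sum_{j=1}^s c_j\delta_{t_j},\qquad c_j\in\mathbb C,\quad t_j\in[0,\Lambda],
$$
and the goal is then to find $[\mu]=\{\zeta\mu:|\zeta|=1\}$.

Fourier magnitudes alone determine such a measure, up to further trivial ambiguities, under conditions that exclude collisions among the differences $t_j-t_k$ \cite{RCLV,BP}. Beinert and Plonka use $O(s^2)$ samples for this. Interference between samples gives access to relative phases. It can be arranged along a chain or against a fixed reference \cite{PYB,YPB}, provided certain values do not vanish. Alexeev, Bandeira, Fickus and Mixon \cite{ABFM} deal with vanishing values by letting the interfering pairs be the edges of an expander graph.

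Bodmann and Abouserie \cite{BA} carried this design over to measures, see also \cite{Ab}. Put $\lambda_d=1-2\sqrt{d-1}/d$ and let $2\Lambda\Omega<1$. Their main theorem says that a $d$-regular Ramanujan graph, $d\ge3$, with
\begin{equation}\label{eq:BA}
n>\frac{6\,(1+6/\ln(s/\Lambda\Omega))\,s}{\lambda_d}
\end{equation}
vertices in $[-\Omega,\Omega]$ gives $M=(d+1)n$ intensities that determine every $[\mu]$. For each $d$, this requires $M>159s$. (The introduction of \cite{BA} quotes about $70s$ for $d=3$. We compare with the theorem as stated.)

A smaller count can be deduced from the later finite witness theorem of Amir, Gortler, Avni, Ravina and Dym \cite{AGARD}. It shows that $6s+1$ quantities $|\hat\mu(v)-\zeta\hat\mu(w)|^2$ with generic $(v,w,\zeta)\in(-\Omega,\Omega)^2\times\mathbb C$ suffice. These quantities, with their free weights, do not form a graph measurement in the sense of \cite{BA}. They can be computed from a graph with $6s+1$ disjoint edges, for which $M=24s+4$.

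We make two contributions.
\begin{itemize}
\item {\bf The exact number of measurements.} For $s\ge3$ and any $\Lambda,\Omega>0$, the least number of intensities with which a connected graph determines every $[\mu]$ is
$$
M=3\lceil 5s/2\rceil-6,
$$
see Theorem~\ref{thm:main}. The optimum is attained by a cycle, although the roots of $\hat\mu$ can cut this cycle into many short pieces between which no phase propagates. The lower bound holds for every position of the vertices.
\item {\bf Smaller Ramanujan graphs.} With all other hypotheses unchanged, \eqref{eq:BA} can be replaced by $n>2s-1+(s-1)/\lambda_d$, see Theorem~\ref{thm:ram}.
\end{itemize}

To analyze the cycle, we place its vertices at widely separated scales and follow the vanishing orders of a two-dimensional space of functions from one scale to the next. This technique comes from the limit linear series of Eisenbud and Harris \cite{EH} and from real Schubert calculus \cite{So}. Rational functions with prescribed coincidences, which are implicit in our limits, are studied in \cite{EGSV}. The additional ingredient here is a symmetry caused by the $t_j$ being real. It doubles the cost of each root beyond a threshold, which brings the number of vertices from about $3s$ down to about $5s/2$.

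Section~\ref{sec:prelim} describes the measurement and recalls a bound for the roots of $\hat\mu$. Section~\ref{sec:exp} treats expanders, Section~\ref{sec:cycle} treats paths and cycles, and Section~\ref{sec:opt} proves optimality.

\section{Preliminaries}\label{sec:prelim}

Let $S_{[0,\Lambda],s}$ be the set of complex measures supported on at most $s$ points of $[0,\Lambda]$, and let $\hat\mu(z)=\sum_j c_je^{-2\pi it_jz}$.

\begin{defn}
Let $\Gamma=(V,E)$ be a finite simple graph with $V\subset\mathbb R$. The measurement of $\mu$ associated with $\Gamma$ consists of $|\hat\mu(v)|^2$ for $v\in V$, together with
$$
|\hat\mu(v)-\hat\mu(w)|^2\quad\text{and}\quad|\hat\mu(v)-i\hat\mu(w)|^2\qquad\text{for }\{v,w\}\in E,\ v<w.
$$
Its size is $M(\Gamma)=|V|+2|E|$. We say that $\Gamma$ determines $S_{[0,\Lambda],s}$ if any $\mu,\nu\in S_{[0,\Lambda],s}$ with the same measurement satisfy $[\mu]=[\nu]$.
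\end{defn}

Write $f=\hat\mu$ and $g=\hat\nu$. Expanding the squares shows that the measurements of $\mu$ and $\nu$ agree if and only if
\begin{equation}\label{eq:same}
|f(v)|=|g(v)|\quad(v\in V),\qquad f(v)\overline{f(w)}=g(v)\overline{g(w)}\quad(\{v,w\}\in E).
\end{equation}
Translating both measures preserves \eqref{eq:same}, so $[0,\Lambda]$ may be replaced by any interval of the same length. If \eqref{eq:same} holds, then on each edge $(g(v),g(w))$ is a unimodular multiple of $(f(v),f(w))$. Hence
\begin{equation}\label{eq:det}
h(v)\tilde h(w)=h(w)\tilde h(v)\qquad\text{for all }h,\tilde h\in\operatorname{span}\{f,g\},\ \{v,w\}\in E.
\end{equation}

The next lemma is a case of a classical estimate, see \cite[Part III, Problem 206]{PS}. We include the standard proof.

\begin{lemma}\label{lem:roots}
If $\mu\ne0$ is supported on at most $m$ points of an interval of length $\Lambda$, then $\hat\mu$ has at most $m-1$ roots in any real interval of length less than $1/\Lambda$.
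\end{lemma}
\begin{proof}
We may assume that the support is $t_1<\dots<t_m$. One term of $f=\hat\mu$ dominates when $|\operatorname{Im}z|$ is large, so the roots lie in a horizontal strip. Enlarge the given interval to $[x_0,x_1]$ so that $\Lambda(x_1-x_0)<1$ and no root has real part $x_0$ or $x_1$. We apply the argument principle to $[x_0,x_1]\times[-Y,Y]$. As $Y\to\infty$, the contribution of the horizontal sides tends to $2\pi(t_m-t_1)(x_1-x_0)<2\pi$.

For real $x$ and $\theta$, the function $y\mapsto\operatorname{Re}(e^{i\theta}f(x+iy))$ is a real combination of $m$ real exponentials. By Rolle's theorem, it vanishes identically or has at most $m-1$ roots. Thus the argument of $f$ changes by at most $(m-1)\pi$ on each vertical side, and the rectangle contains fewer than $m$ roots.
\end{proof}

For $Z\subset V$, we write $\Gamma-Z$ for the subgraph induced by $V\setminus Z$. The \emph{order} of a nonzero polynomial is its order of vanishing at $0$.

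\section{Main Results}

\subsection{Injectivity for expanders}\label{sec:exp}

We begin in the setting of \cite{BA}. A vertex at which $\hat\mu$ vanishes blocks phase propagation, but it still provides a known sample. The relevant quantity is therefore the number of deleted vertices plus the size of the largest remaining component. Its minimum is called the integrity of a graph, and it plays a similar role for codes in \cite[Lemma 4.4]{ABDN}.

For a connected $d$-regular graph, let $\lambda(\Gamma)$ be the least nonzero eigenvalue of the normalized Laplacian. Ramanujan graphs satisfy $\lambda(\Gamma)\ge\lambda_d$.

\begin{thm}\label{thm:ram}
Let $2\Lambda\Omega<1$. Every connected $d$-regular graph $\Gamma$ with $n>2s-1+(s-1)/\lambda(\Gamma)$ vertices in $[-\Omega,\Omega]$ determines $S_{[0,\Lambda],s}$.
\end{thm}
\begin{proof}
Let $f=\hat\mu$ and $g=\hat\nu$ satisfy \eqref{eq:same}. We may assume $\mu\neq0$. By Lemma~\ref{lem:roots}, the set $Z=\{v\in V:f(v)=0\}$ has size $z\le s-1$.

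Testing the Laplacian on $\mathbf 1_K-|K|/n$ shows that at least $d\lambda(\Gamma)|K|(n-|K|)/n$ edges leave a set $K\subset V$. If $K$ is a component of $\Gamma-Z$, these edges end in $Z$. Suppose that every component has at most $2s-1-z$ vertices. Summing over the components gives
$$
\frac{z}{\lambda(\Gamma)}\ge\frac{(n-z)(n-2s+1+z)}{n}=n-2s+1+\frac{z(2s-1-z)}n\ge n-2s+1,
$$
contrary to the assumption on $n$. So some component $K$ has $|K|+z\ge2s$. By \eqref{eq:same}, there is a unimodular $\zeta$ such that $g-\zeta f$ vanishes on $K\cup Z$. Lemma~\ref{lem:roots} with $m=2s$ gives $\nu=\zeta\mu$.
\end{proof}

For Ramanujan graphs of degree five, the condition holds when $n\ge7s-5$, whereas \eqref{eq:BA} requires $n>30s$.

\subsection{Injectivity for paths and cycles}\label{sec:cycle}

We will argue by contradiction from a sequence of counterexamples, so we first describe limits of such sequences. Replacing $t$ by $t/\Lambda$ and $v$ by $\Lambda v$, we take $\Lambda=1$ in the proofs.

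Measures, their Fourier transforms and the vertices now depend on a sequence index, which we suppress. To avoid repeated passage to subsequences, we take all limits along a fixed free ultrafilter on $\mathbb N$. Every bounded sequence in a finite-dimensional space then converges. A statement about sequences is understood to hold on a set of indices in the ultrafilter.

For a power series $h(z)=\sum_l h_lz^l$, put
$$
h^\#(z)=\sum_l l!\,h_lz^l,\qquad h^*(z)=\overline{h(-\bar z)}=\sum_l(-1)^l\,\overline{h_l}\,z^l,\qquad\|h\|^2=\sum_l|l!\,h_l|^2.
$$
The series of finite norm form a Hilbert space of entire functions with continuous point evaluations. The map $h\mapsto h^\#$ identifies it with the Hardy space $H^2$ of the unit disk. A \emph{scale} is a positive sequence $\rho\to0$, and we write $\|h\|_\rho=\|h(\rho\,\cdot)\|$.

Let $f,g$ be linearly independent Fourier transforms of measures in $S_{[0,1],s}$, and let $W=\operatorname{span}\{f,g\}$. An element of $W$ is again a sequence, whose coefficients with respect to $f$ and $g$ may vary with the index.

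\begin{lemma}\label{lem:profile}
Let $\rho$ be a scale and $0\ne h\in W$.
\begin{enumerate}
\item[(a)] The functions $h(\rho\,\cdot)/\|h\|_\rho$ converge in norm to a polynomial $R_\rho h$ of degree at most $2s-1$. The degree of $R_\rho g$ is at most $s-1$.
\item[(b)] As $h$ varies, the polynomials $R_\rho h$ are exactly the unit vectors of a two-dimensional space $L_\rho$.
\item[(c)] There is a unimodular $\zeta$ such that $\Pi=\zeta\,(R_\rho h)^\#\,((R_\rho g)^\#)^*$ satisfies $\deg(\Pi-\Pi^*)\le2s-2$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $h$ is the Fourier transform of $\sum_{j=1}^mc_j\delta_{t_j}$, then near $0$,
$$
h^\#(z)=\sum_{j=1}^m\frac{c_j}{1+2\pi it_jz}=\frac{P_h(z)}{Q_h(z)},\qquad Q_h(z)=\prod_{j=1}^m(1+2\pi it_jz),\quad\deg P_h\le m-1.
$$
After normalization in $H^2$, the polynomials $P_h(\rho\,\cdot)$ converge. Moreover, $Q_h(\rho\,\cdot)\to1$ uniformly on the closed unit disk. This proves (a), since $m\le2s$ in general and $m\le s$ for $g$.

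For (b), choose a basis of $W$ that is orthonormal for $\|\cdot\|_\rho$. The two limits are orthonormal, and we let $L_\rho$ be their span. The coordinates of $h/\|h\|_\rho$ in this basis converge to a unit vector of $\mathbb C^2$, and every unit vector occurs.

For (c), write $h=\alpha f+\beta g$. Multiplying $h$ by a unimodular sequence, whose limit is the factor $\zeta$, we may assume that $\beta$ is real. Because the supports are real, $Q_f^*=Q_f$ and $Q_g^*=Q_g$. The terms containing $\beta$ cancel, and we obtain
$$
Q_fQ_g\,\bigl(h^\#(g^\#)^*-(h^\#)^*g^\#\bigr)=\alpha P_fP_g^*-\bar\alpha P_f^*P_g.
$$
The right side has degree at most $2s-2$. Replace $z$ by $\rho z$, divide by $\|h\|_\rho\|g\|_\rho$, and pass to the limit in each coefficient.
\end{proof}

Fix a scale. The nonzero elements of $L_\rho$ have exactly two orders $a<a'$ and two degrees $b<b'$, and
$$
a\le b\le s-1,\qquad a'\le b'\le2s-1.
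$$
Let $p\in L_\rho$ have degree $b$, and let $q\in L_\rho$ have order $a'$. Both are unique up to scalars. We set
$$
A=a+a',\qquad B=b+b',\qquad
\varepsilon=\begin{cases}1,&p(1)=0,\\0,&p(1)\ne0,\end{cases}\qquad
\eta=\begin{cases}1,&q(1)=0,\\0,&q(1)\ne0.\end{cases}
$$
A root of $p$ or $q$ at $1$ forces $B$ to exceed $A$. The next lemma shows that above $2s-1$ the increase must be twice as large. To express this, we use the increasing function
$$
\varphi(x)=\min\Bigl\{x,\frac{x+2s-1}2\Bigr\}.
$$

\begin{lemma}\label{lem:vertex}
The number $D=\varphi(B)-\varphi(A)-\varepsilon-\eta$ is nonnegative. If $p$ and $q$ are proportional, then $D\ge2$.
\end{lemma}
\begin{proof}
If $p$ and $q$ are proportional, then $b-a'\ge\varepsilon=\eta$. Since $A\le2a'-1$, $B\ge2b+1$ and $2b+1\le2s-1$, we get $\varphi(B)-\varphi(A)\ge2(b-a')+2$. Hence $D\ge2$.

In general, $p$ has at most $b-a$ nonzero roots and $q$ has at most $b'-a'$, so $B-A\ge\varepsilon+\eta$. Suppose $D<0$. Then $\varepsilon+\eta\ge1$, and $B\ge2s$ because $\varphi(x)=x$ for $x\le2s-1$. Also $A\ge2s-2$, since otherwise $\varphi(B)-\varphi(A)\ge2$. It follows that $a'\ge s>b$. Therefore $p$ has order $a$, $q$ has degree $b'$, and $R_\rho g$ is a multiple of $p$.

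By Lemma~\ref{lem:profile}(c), we may rescale $q$ so that $\Pi=q^\#(p^\#)^*$ satisfies $\deg(\Pi-\Pi^*)\le2s-2$. The polynomial $\Pi$ has order $A$ and degree $B\ge2s$. Its two highest coefficients agree with those of $\Pi^*$, so the sum of its roots has real part zero.

The difference $\varphi(B)-\varphi(A)$ equals $(B-A+1)/2$ if $A=2s-2$, and $(B-A)/2$ if $A\ge2s-1$. Thus $D<0$ leaves two cases.

\emph{Case 1: $B-A=\varepsilon+\eta$.} Up to scalars, $p=z^{b-\varepsilon}(z-1)^\varepsilon$ and $q=z^{b'-\eta}(z-1)^\eta$. For every integer $\beta\ge1$,
\begin{equation}\label{eq:binom}
\bigl(z^{\beta-1}(z-1)\bigr)^\#=\beta!\,z^{\beta-1}(z-1/\beta).
\end{equation}
The sum of the roots of $\Pi$ is therefore $1/b'$, $-1/b$ or $1/b'-1/b$. Each is real and nonzero, a contradiction.

\emph{Case 2: $\varepsilon=\eta=1$, $B-A=3$ and $A\ge2s-1$.} Now $\Pi-\Pi^*$ is divisible by $z^{2s-1}$, so $\Pi=\Pi^*$. One of $p,q$, call it $u$, is a multiple of $z^{\beta-1}(z-1)$. The other, call it $w$, has degree $\alpha\ne\beta$ and order $\alpha-2$. Let $z_1,z_2$ be the nonzero roots of $w^\#$. By \eqref{eq:binom}, the identity $w^\#(u^\#)^*=(w^\#)^*u^\#$ gives an equality of multisets
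$$
\{z_1,z_2,-1/\beta\}=\{-\bar z_1,-\bar z_2,1/\beta\}.
$$
After relabeling, $z_1=1/\beta$ and $z_2=i\theta$ with $\theta$ real. Consequently, $w(1)$ is a nonzero multiple of
$$
1-\alpha\Bigl(\frac1\beta+i\theta\Bigr)+\alpha(\alpha-1)\frac{i\theta}\beta.
$$
This number has real part $1-\alpha/\beta\ne0$, which contradicts $w(1)=0$.
\end{proof}

Next, we compare neighboring scales. Let $v_1,\dots,v_n$ be scales with $v_{j+1}/v_j\to\infty$. A subscript $j$ refers to the scale $v_j$, as in $R_j$, $\|\cdot\|_j$, $p_j$ and $D_j$. For $j<n$, put
$$
D_j'=\varphi(A_{j+1})-\varphi(B_j)+\varepsilon_j+\eta_{j+1}-1.
$$

\begin{lemma}\label{lem:edge}
For $0\ne h\in W$ and $j<n$, we have
\begin{equation}\label{eq:mono}
\deg R_jh\le\operatorname{ord}R_{j+1}h.
\end{equation}
Suppose that \eqref{eq:det} holds for the edge $\{v_j,v_{j+1}\}$. If $a_{j+1}\ge b_j'$, then $D_j'\ge1$. If $a_{j+1}<b_j'$, then $D_j'\ge\varepsilon_j+\eta_{j+1}-1\ge0$.
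\end{lemma}
\begin{proof}
Let $\kappa=v_{j+1}/v_j$, $l=\deg R_jh$ and $m=\operatorname{ord}R_{j+1}h$. The quotients $l!|h_l|v_j^l/\|h\|_j$ and $m!|h_m|v_{j+1}^m/\|h\|_{j+1}$ have positive limits. Since $\|h\|_{j+1}\ge l!|h_l|v_{j+1}^l$ and $\|h\|_j\ge m!|h_m|v_j^m$, there is a constant $C>0$ with
\begin{equation}\label{eq:growth}
C^{-1}\kappa^{l}\le\|h\|_{j+1}/\|h\|_j\le C\kappa^{m}.
\end{equation}
As $\kappa\to\infty$, this proves \eqref{eq:mono}.

Now choose $h,\tilde h\in W$ with $\operatorname{ord}R_{j+1}h=a_{j+1}$ and $\deg R_j\tilde h=b_j'$. Applying \eqref{eq:mono} to them gives $b_j\le a_{j+1}$ and $b_j'\le a_{j+1}'$, so $B_j\le A_{j+1}$.

If $a_{j+1}\ge b_j'$, then $B_j\le2a_{j+1}-1$ and $A_{j+1}\ge2a_{j+1}+1$. Because $2a_{j+1}+1\le2s-1$, we get $\varphi(A_{j+1})-\varphi(B_j)\ge2$, and $D_j'\ge1$.

If $a_{j+1}<b_j'$, then \eqref{eq:mono} shows that $R_jh$ is a multiple of $p_j$ and $R_{j+1}\tilde h$ is a multiple of $q_{j+1}$. By \eqref{eq:det}, the continuity of evaluation at $1$, and \eqref{eq:growth},
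$$
\frac{|h(v_j)\tilde h(v_{j+1})|}{\|h\|_j\|\tilde h\|_{j+1}}
=\frac{|h(v_{j+1})\tilde h(v_j)|}{\|h\|_j\|\tilde h\|_{j+1}}
=O\Bigl(\frac{\|h\|_{j+1}\|\tilde h\|_j}{\|h\|_j\|\tilde h\|_{j+1}}\Bigr)
=O\bigl(\kappa^{a_{j+1}-b_j'}\bigr)\to0.
$$
Thus $p_j(1)q_{j+1}(1)=0$, which means $\varepsilon_j+\eta_{j+1}\ge1$. Together with $B_j\le A_{j+1}$, this proves the last claim.
\end{proof}

Adding these inequalities settles the case of a path. The edge that closes the path to a cycle saves one more vertex.

\begin{thm}\label{thm:cycle}
For each $s\in\mathbb N$ there is $\gamma=\gamma(s)\in(0,1)$ with the following property. Let $\Lambda>0$ and $v_1,\dots,v_n>0$ satisfy $v_j\le\gamma v_{j+1}$ for $j<n$ and $\Lambda v_n\le\gamma$.
\begin{enumerate}
\item[(a)] If $n=\lceil5s/2\rceil-1$, then the path $v_1,v_2,\dots,v_n$ determines $S_{[0,\Lambda],s}$.
\item[(b)] If $s\ge3$ and $n=\lceil5s/2\rceil-2$, then the cycle $v_1,v_2,\dots,v_n,v_1$ determines $S_{[0,\Lambda],s}$.
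\end{enumerate}
\end{thm}
\begin{proof}
If one of the claims fails for every $\gamma$, we obtain a sequence of counterexamples with $\Lambda=1$, $v_n\to0$ and $v_{j+1}/v_j\to\infty$. In each of them, $f=\hat\mu$ and $g=\hat\nu$ satisfy \eqref{eq:same}, while $[\mu]\ne[\nu]$. The functions $f,g$ are linearly independent. Indeed, if $g=\zeta f$ with $f\ne0$, then $f$ is nonzero at some vertex by Lemma~\ref{lem:roots}, which forces $|\zeta|=1$. The same argument applies with $f$ and $g$ exchanged.

The preceding lemmas therefore apply. Telescoping and using $B_n\le3s-2$, we find
\begin{equation}\label{eq:sum}
(\varphi(A_1)-1)+\eta_1+\varepsilon_n+\sum_{j=1}^nD_j+\sum_{j=1}^{n-1}D_j'=\varphi(B_n)-n\le\frac{5s-3}2-n.
\end{equation}
Every term on the left is nonnegative. In case (a), the right side is negative, a contradiction.

In case (b), the right side is at most $1/2$, so every term on the left is less than $1$. With Lemmas~\ref{lem:vertex} and~\ref{lem:edge}, this yields:
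\begin{enumerate}
\item[(i)] $A_1=1$ and $\eta_1=\varepsilon_n=0$;
\item[(ii)] $p_j$ and $q_j$ are not proportional, so $\deg q_j=b_j'$, for every $j$;
\item[(iii)] $a_{j+1}<b_j'$ and $\varepsilon_j+\eta_{j+1}=1$ for every $j<n$.
\end{enumerate}
We also have $\varepsilon_1=0$, since otherwise $b_1\ge1$, $B_1\ge3$ and $D_1\ge1$.

By \eqref{eq:det} for the closing edge, there is $0\ne h\in W$ with $h(v_1)=h(v_n)=0$. We first follow $h$ upward through the scales. The polynomial $R_1h$ vanishes at $1$ and $p_1$ does not, so $\deg R_1h=b_1'$. If $\deg R_jh=b_j'$, then $\operatorname{ord}R_{j+1}h>a_{j+1}$ by \eqref{eq:mono} and (iii). Hence $R_{j+1}h$ is a multiple of $q_{j+1}$, and it has degree $b_{j+1}'$ by (ii). By induction, $R_jh$ is a multiple of $q_j$ for all $j\ge2$.

We now go downward and show that $h(v_j)=0$ and $\varepsilon_j=0$ for all $j$. Both hold for $j=n$. Assume they hold for $j+1$. Since $\varepsilon_{j+1}=0$, some $\tilde h\in W$ has $\tilde h(v_{j+1})\ne0$, and \eqref{eq:det} gives $h(v_j)=0$. Since $R_{j+1}h$ vanishes at $1$, we have $\eta_{j+1}=1$, and (iii) gives $\varepsilon_j=0$.

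Each $R_jh$ thus vanishes at $1$, so its degree exceeds its order. By \eqref{eq:mono}, $\deg R_nh\ge n$. For $s\ge3$ we have $n\ge2s$, which contradicts Lemma~\ref{lem:profile}(a).
\end{proof}

Equally spaced vertices can be used at a moderate additional cost.

\begin{prop}
Let $n=3s-1$. If $\Lambda\rho>0$ is sufficiently small in terms of $s$, then the path with vertices $v_j=j\rho/n$, $1\le j\le n$, determines $S_{[0,\Lambda],s}$ with $M=9s-5$ intensities.
\end{prop}
\begin{proof}
Otherwise, there is a sequence of counterexamples with $\Lambda=1$ and $\rho\to0$, and $f,g$ are independent as before. Take $p,w\in L_\rho$ of degrees $b<b'$. The polynomial $p(z)w(z+1/n)-p(z+1/n)w(z)$ has degree exactly $b+b'-1\le3s-3$. Passing to the limit in \eqref{eq:det} shows that it vanishes at the $3s-2$ points $j/n$ with $1\le j<n$, which is impossible.
\end{proof}

\subsection{Optimality}\label{sec:opt}

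Throughout this part, $r=\lceil s/2\rceil$, so that $3\lceil5s/2\rceil=6s+3r$. We construct a measure that has the same measurement as its conjugate reflection. Its coefficients are used to place $s-1$ roots of the Fourier transform, and its support is adjusted to handle $r-1$ further edges.

\begin{lemma}\label{lem:BU}
Suppose that $Z\subset V$ has at most $s-1$ elements and that $\Gamma-Z$ has a spanning forest $F$, consisting of one tree in each component, with at most $r-1$ edges. Then $\Gamma$ does not determine $S_{[0,\Lambda],s}$ for any $\Lambda>0$.
\end{lemma}
\begin{proof}
Add points of $\mathbb R\setminus V$ to $Z$ until $|Z|=s-1$, and fix $v_*\in\mathbb R\setminus Z$. Let $I$ be an open interval centered at $0$ with $|I|\le\Lambda$ and $|I|\operatorname{diam}(V\cup Z\cup\{v_*\})<1$. Choose $t_1<\dots<t_s$ in $I$ with $t_{s+1-j}=-t_j$. For $u$ in the unit sphere $\mathbb S^{r-1}\subset\mathbb R^r$, put
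$$
t_j(u)=t_j+\sigma u_{\min\{j,\,s+1-j\}},\qquad T(u)=\{t_1(u),\dots,t_s(u)\}.
$$
Here $\sigma>0$ is so small that these points remain in $I$ and in increasing order. Then $T(-u)=-T(u)$ and $T(-u)\ne T(u)$.

By Lemma~\ref{lem:roots}, there is a unique measure $\mu_u$ on $T(u)$ whose Fourier transform $f_u$ vanishes on $Z$ and equals $1$ at $v_*$. Its coefficients solve an invertible linear system, so they depend continuously on $u$. The same lemma shows that all $s$ coefficients are nonzero and that $f_u$ has no root in $V\setminus Z$. By uniqueness, $f_{-u}=\overline{f_u}$ on $\mathbb R$.

It follows that the continuous map
$$
u\mapsto\bigl(\operatorname{Im}\bigl(f_u(v)\overline{f_u(w)}\bigr)\bigr)_{\{v,w\}\in F,\ v<w}
$$
is odd. It has at most $r-1$ coordinates, so by the Borsuk--Ulam theorem it vanishes at some $u\in\mathbb S^{r-1}$. For this $u$, the quotient $f_u(v)/f_u(w)$ is real on the edges of $F$, and hence whenever $v,w$ lie in one component of $\Gamma-Z$. On edges that meet $Z$, the product $f_u(v)\overline{f_u(w)}$ is zero. This product is therefore real on every edge of $\Gamma$, so $f_u$ and $f_{-u}$ satisfy \eqref{eq:same}. The measures $\mu_u$ and $\mu_{-u}$ have different supports, and a common translation moves them into $[0,\Lambda]$.
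\end{proof}

It remains to find such a set $Z$ in every small graph.

\begin{lemma}\label{lem:delete}
Let $\Gamma$ have $c\ge1$ components. If $M(\Gamma)\le6s+3r-6-c$, or if $M(\Gamma)\le6s-5$, then there is a set $Z$ as in Lemma~\ref{lem:BU}.
\end{lemma}
\begin{proof}
Write $M=M(\Gamma)$. Either assumption implies
\begin{equation}\label{eq:budget}
M-6(s-1)<3r.
\end{equation}
Delete vertices of current degree at least three, one at a time, until none is left or $s-1$ have been deleted. Suppose this removes $k$ vertices and $e\ge3k$ edges, leaving $\Gamma'=(V',E')$. Then
$$
M(\Gamma')=M-k-2e\le M-7k.
$$
If $k=s-1$, a spanning forest of $\Gamma'$ has at most $\min\{|V'|,|E'|\}\le M(\Gamma')/3<r$ edges, and we are done.

Otherwise, the components of $\Gamma'$ are paths and cycles, where an isolated vertex counts as a path. In particular, $3|E'|\le M(\Gamma')$. Let the components have $e_1,\dots,e_{c'}$ edges, and put
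$$
m=\sum_i\lfloor e_i/2\rfloor,\qquad\tau=\sum_i\lceil e_i/2\rceil.
$$
Taking every second vertex along each component, we can delete $m$ vertices in succession so that each deletion removes two edges. If $m\ge s-1-k$, we stop after $s-1-k$ of them. By \eqref{eq:budget}, the number of remaining edges is then at most
$$
\frac{M-7k}3-2(s-1-k)\le\frac{M-6(s-1)}3<r.
$$

If $m<s-1-k$, we delete all $m$ vertices, which leaves $\tau-m$ edges. We use the remaining $s-1-k-m$ deletions on endpoints of these edges. At most $\max\{0,k+\tau-s+1\}$ edges survive, so it suffices to prove
\begin{equation}\label{eq:cover}
k+\tau<s+r-1.
\end{equation}
The $i$th component contributes at least $3e_i$ to $M(\Gamma')$, and it contributes $4$ if $e_i=1$. Its contribution is therefore at least $5\lceil e_i/2\rceil-1$, and also at least $4\lceil e_i/2\rceil$. Removing only the $e$ deleted edges from $\Gamma$ leaves $k+c'$ components, so $e\ge k+c'-c$. Together with $e\ge3k$, this gives
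$$
M\ge k+3k+(k+c'-c)+(5\tau-c')=5(k+\tau)-c\qquad\text{and}\qquad M\ge4(k+\tau).
$$
Recall that $s\le2r$. Under the first assumption, $5(k+\tau)\le6s+3r-6<5(s+r-1)$. Under the second, $4(k+\tau)\le6s-5<4(s+r-1)$. Both give \eqref{eq:cover}.
\end{proof}

The upper and lower bounds now meet.

\begin{thm}\label{thm:main}
Let $\Lambda,\Omega>0$ and $s\ge3$. Among all connected graphs with vertices in $[-\Omega,\Omega]$ that determine $S_{[0,\Lambda],s}$, the least number of measured intensities is
$$
3\lceil5s/2\rceil-6.
$$
It is attained by the cycle through $\Omega\gamma,\Omega\gamma^2,\dots,\Omega\gamma^n$, where $n=\lceil5s/2\rceil-2$, for every sufficiently small $\gamma>0$. For $s=1$ and $s=2$, the least numbers are $4$ and $10$.

Moreover, every graph with $c$ components and vertices anywhere in $\mathbb R$ that determines $S_{[0,\Lambda],s}$ satisfies
$$
M(\Gamma)\ge\max\{3\lceil5s/2\rceil-5-c,\ 6s-4\}.
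$$
\end{thm}
\begin{proof}
The last claim follows from Lemmas~\ref{lem:BU} and~\ref{lem:delete}. With $c=1$, it gives the lower bound for $s\ge3$. The stated cycle has $M=3n$, and it determines $S_{[0,\Lambda],s}$ for small $\gamma$ by Theorem~\ref{thm:cycle}(b).

For $s=1,2$, the paths in Theorem~\ref{thm:cycle}(a) have $2s$ vertices and $M=6s-2$. Conversely, if $|V|<2s$, there is a nonzero measure on $2s$ given points of $[0,\Lambda]$ whose Fourier transform vanishes on $V$. Write it as $\mu-\nu$, where $\mu,\nu\in S_{[0,\Lambda],s}$ have disjoint supports. These measures have the same measurement, and $[\mu]\ne[\nu]$. A connected graph that determines $S_{[0,\Lambda],s}$ thus has $M\ge3|V|-2\ge6s-2$.
\end{proof}

Two questions remain. For graphs that need not be connected and $s\ge3$, Theorem~\ref{thm:main} places the minimum between $6s-4$ and $3\lceil5s/2\rceil-6$, and we do not know its exact value. Also, the constant $\gamma(s)$ comes from a compactness argument. Our proof gives neither an explicit value for it nor an error bound for noisy intensities.

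\end{document}
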